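# A SELECTION RULE THAT BOUNDS THE PERCEPTRON PROCEDURE ON INSOLUBLE SYSTEMS INDEPENDENTLY OF THEIR CONDITIONING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Block and Levin proved that the perceptron error-correction procedure satisfies $\|A_j\|\le\|A_1\|+M$, with $M$ depending on the system of inequalities. We prove that for every finite insoluble system in $n$ unknowns, with coefficient vectors of length at most $b$, the violated inequalities can be selected so that $M=nb$. The rule is explicit once a certificate of insolubility is given. No bound in terms of $n$ and $b$ holds for arbitrary selections or for soluble systems, and no selection can guarantee less than $b\sqrt n/2$. If the convex hull of the vectors contains a ball of radius $\rho$ about the origin, another selection gives $M=b\sqrt{(n+2)\log_2(16b/\rho)}$.

## 1. Introduction

Let $F$ be a nonempty bounded subset of Euclidean $n$-space $E_n$, and put $b=\sup_{\phi\in F}\|\phi\|$. We are concerned with the system

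$$(1)\qquad w\cdot\phi>0\quad(\phi\in F).$$

Call $\phi$ *admissible* at $A$ if $A\cdot\phi\le0$. The error-correction procedure starts at a given point $A_1$ and repeatedly adds an admissible vector:

$$(2)\qquad A_{j+1}=A_j+\phi_j,\qquad \phi_j\in F,\qquad A_j\cdot\phi_j\le0 .$$

A finite or infinite sequence satisfying (2) is an *$F$-chain*, and the $\phi_j$ are its *corrections*. The Boundedness Theorem of Block and Levin [4] states that, for finite $F$, there is a number $M=M(F)$ such that every $F$-chain satisfies

$$(3)\qquad \|A_j\|\le\|A_1\|+M .$$

Their paper ends by asking for an effective estimate of $M$, and by raising the question of how the corrections should be selected. We show that when (1) is insoluble, a suitable selection makes $M$ depend on $n$ and $b$ alone.

## 2. Soluble case

If $F$ is finite and (1) has a solution, the procedure terminates however the corrections are selected [4, §2]. But no selection gives a bound in terms of $n$ and $b$.

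To see this, take $F=\{(1,\epsilon),(-1,\epsilon)\}$ with $0<\epsilon<1$, and $A_1=(\frac12,0)$. As long as the second coordinate is at most $1/(2\epsilon)$, exactly one vector is admissible. The first coordinate alternates between $\frac12$ and $-\frac12$, and the second increases by $\epsilon$ at each step. The procedure is therefore forced to reach a norm greater than $1/(2\epsilon)$.

## 3. Insoluble case

For finite or compact $F$, the system (1) is insoluble exactly when

$$(4)\qquad 0\in\operatorname{conv}F .$$

The proof of (3) in [4], which completed work of Efron and of Minsky and Papert [10], uses compactness and gives no value for $M$. Amaldi and Hauser [1] obtained explicit bounds in terms of the data. For unit vectors and $A_1=0$, Czerwiński et al. [5] obtained the bound $(2/\delta)^{n-1}$, where $\delta$ is the least nonzero distance from a member of $F$ to a subspace spanned by members of $F$. These results hold for every selection.

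The selection which minimizes $A_j\cdot\phi$ has been studied separately. For unit vectors and $A_1=0$ it gives $\|A_j\|\le1+1/(2\rho)$, provided $\operatorname{conv}F$ contains a ball of radius $\rho$ about the origin ([9]; see also [3]). Harks [7] gives computable bounds for a perturbed and nonsymmetric form of this rule. Binder and Martinetz [3] asked whether it has a bound independent of the insoluble set of unit vectors. They found that it does in the plane, and does not for any $n\ge3$.

The bounds just quoted for general $n$ all become infinite as $F$ approaches suitable degenerate configurations. We prove that under (4) there is always an infinite chain with $M=nb$ (Theorem 1). For finite $F$, any feasible limiting frequencies of the corrections can also be prescribed, with $M=3nb$ (Theorem 2). A second construction gives a bound of order $b\sqrt{n\log(16b/\rho)}$ (Theorem 3). These theorems concern suitably selected chains, and §7 shows that this restriction is necessary.

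If admissibility is not required, bounds of this kind are known. One may keep the number of uses of each vector close to a prescribed proportion, as in apportionment problems [12]. For rearrangements of a list with sum zero there is the Steinitz lemma, with constant $n$ [6]; the Euclidean order $\sqrt n$ is obtained in the recent preprint [11]. Harvey and Samadi [8] applied discrepancy theory to the corresponding sampling problem. The difficulty here is that the vector called for by such a schedule may be inadmissible, and may remain so for arbitrarily long.

We borrow from apportionment the idea of following a fractional schedule. The rounding at a vertex and the repeated halving in §6 are standard devices of discrepancy theory; see [2], [8]. The new ingredient is the treatment of the postponed corrections.

## 4. The fundamental lemma

Fix vectors $v_1,\dots,v_m$ in $E_n$ of norm at most 1. For $z\in\mathbb R^m$ write

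$$S(z)=\sum_i z_iv_i,\qquad |z|=\sum_i|z_i| .$$

All chains in this section take their corrections from $v_1,\dots,v_m$.

**LEMMA 1.** *Let $A\in E_n$, and let $\lambda\in\mathbb R^m$ have positive coordinates.*

*(a) If $S(\lambda)=0$, there is an infinite chain starting at $A$ whose terms have norm at most $\|A\|+m-1$.*

*(b) In any case, put $x=A+S(\lambda)$. There is a chain of at most $|\lambda|+m$ steps starting at $A$, whose terms have norm at most $\max(\|A\|,\|x\|)+m$ and whose last term has norm at most $\|x\|+m$.*

The proof needs some notation and two preliminary results. Let $z^+$ and $z^-$ be the coordinatewise positive and negative parts of $z$, so that $z=z^+-z^-$. Let $e_k$ be the $k$th coordinate vector of $\mathbb R^m$. Inequalities between vectors are meant coordinatewise.

**LEMMA 2.** *Suppose that $z\ge0$, and that $z_i=0$ whenever $v_i$ is admissible at $B$. Then*

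$$\|B+tS(z)\|\le\|B+S(z)\|\qquad(0\le t\le1).$$

**PROOF.** The hypothesis gives $B\cdot S(z)\ge0$, so $\|B\|\le\|B+S(z)\|$. Convexity of the norm gives the rest. ∎

**DEFINITION.** Fix $r\ge0$. A *plan* for $B\in E_n$ is a continuous map $z:I\to[-1,\infty)^m$, where $I$ is $[0,\infty)$ or an interval $[0,T]$, such that every coordinate is nondecreasing, $z(0)\le0$, and

$$(5)\qquad \|B+S(z(t)^+)\|\le r+|z(t)^-|\qquad(t\in I).$$

The plan is *active* if $z_i(t)\ge0$ for some $t\in I$ and some $i$ with $v_i$ admissible at $B$.

A positive coordinate of $z(t)$ represents corrections due by time $t$. A negative one represents a correction made in advance.

Given an active plan for $B$, we select a correction as follows.

**RULE.** Let $\tau$ be the first time at which the coordinate of some admissible vector is nonnegative. Let $v_k$ be such a vector, and put $y=z(\tau)$. Replace $B$ by $B+v_k$, and replace $z$ by

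$$(6)\qquad z'(t)=\begin{cases}t\,y^+-y^--e_k,&0\le t\le1,\\[2pt] z(\tau+t-1)-e_k,&t\ge1,\ \ \tau+t-1\in I.\end{cases}$$

Thus the postponed corrections $y^+$ are spread evenly over a new initial segment, after which the old plan is resumed.

**PROPOSITION 1.** *If $z$ is an active plan for $B$, then $\|B\|\le r+m-1$, and $z'$ is a plan for $B+v_k$ with the same $r$.*

**PROOF.** Since $z$ is continuous and $z(0)\le0$, the choice of $\tau$ gives $y_i\le0$ for every admissible $v_i$, and $y_k=0$. Lemma 2 therefore applies to $y^+$. Together with (5) at time $\tau$, it gives

$$(7)\qquad \|B+tS(y^+)\|\le r+|y^-|\qquad(0\le t\le1).$$

Every coordinate of $y^-$ is at most 1, and the $k$th is zero. Taking $t=0$ proves the first assertion.

Both formulas in (6) give $y-e_k$ at $t=1$, so $z'$ is continuous and nondecreasing. Also $z'(0)=-y^--e_k$ lies in $[-1,0]^m$. It remains to verify (5) for $z'$ and $B+v_k$.

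Let $0\le t\le1$. The vectors $y^+$ and $y^-+e_k$ have disjoint supports, so $z'(t)^+=ty^+$ and $|z'(t)^-|=|y^-|+1$. By (7),

$$\|B+v_k+S(z'(t)^+)\|\le r+|y^-|+1=r+|z'(t)^-| .$$

Now let $t\ge1$, and put $w=z(\tau+t-1)$. Then $w_k\ge y_k=0$. With $\theta=\max(1-w_k,0)$ we have

$$z'(t)^+=w^+-e_k+\theta e_k,\qquad |z'(t)^-|=|w^-|+\theta .$$

Hence, by (5) for the old plan,

$$\|B+v_k+S(z'(t)^+)\|=\|B+S(w^+)+\theta v_k\|\le r+|w^-|+\theta=r+|z'(t)^-| .\qquad∎$$

**PROOF OF LEMMA 1.** For (a), take $r=\|A\|$. Then $z(t)=t\lambda$, $0\le t<\infty$, is a plan for $A$. All its coordinates tend to infinity, and (6) preserves this property. At every point $B$ some $v_i$ is admissible, because $\sum_i\lambda_i\,B\cdot v_i=0$. So every plan that arises is active, and the Rule can be applied indefinitely. Proposition 1 bounds each term of the resulting chain.

For (b), take $r=\max(\|A\|,\|x\|)$. By convexity, $z(t)=t\lambda$, $0\le t\le1$, is a plan for $A$. Apply the Rule as long as the plan is active.

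Let $B$ be the current point, and let $w$ be the value of the current plan at its right endpoint. Each step adds some $v_k$ to $B$ and subtracts $e_k$ from $w$, so $B+S(w)=x$ throughout. Every coordinate of $w$ stays at least $-1$, so there are at most $|\lambda|+m$ steps.

Proposition 1 bounds all terms but the last. At the last term the plan is not active, so $w_i<0$ for every admissible $v_i$. Lemma 2 then gives

$$\|B\|\le\|B+S(w^+)\|=\|x+S(w^-)\|\le\|x\|+m.\qquad∎$$

The plans have short descriptions. Each is a polygonal path, and one application of the Rule creates at most one new corner, at $y-e_k$. The $k$th coordinate of this corner is $-1$, and it stays so while other vectors are selected. If $v_k$ is selected again, the time $\tau$ lies beyond this corner, which is then discarded. There are consequently at most $m$ corners at any stage, and one step takes $O(m^2+mn)$ arithmetic operations.

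## 5. Boundedness Theorem

In the proofs that follow we divide $F$ and $A_1$ by $b$, and so assume $b=1$. The case $b=0$ is trivial.

**THEOREM 1.** *Let $F\subset E_n$ be bounded, with $0\in\operatorname{conv}F$. For every $A_1\in E_n$ there is an infinite $F$-chain such that*

$$\|A_j\|\le\|A_1\|+nb\qquad(j=1,2,\dots).$$

*Given a representation of $0$ as a convex combination of at most $n+1$ members of $F$, each correction can be found in $O(n^2)$ arithmetic operations.*

**PROOF.** By Carathéodory's theorem there are $v_1,\dots,v_m\in F$ with $m\le n+1$, and positive $\lambda_i$, such that $S(\lambda)=0$. Apply Lemma 1(a) and the count at the end of §4. ∎

This chain uses at most $n+1$ members of $F$. The others can be brought in at the cost of a factor 3. If $F$ is finite and an infinite chain uses each $\phi$ with limiting frequency $\lambda_\phi$, then (3) implies

$$(8)\qquad \lambda_\phi\ge0,\qquad\sum_\phi\lambda_\phi=1,\qquad\sum_\phi\lambda_\phi\,\phi=0 .$$

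The next theorem therefore covers all the limiting frequencies that any selection can produce.

We shall twice use the following reduction. Suppose that all corrections lie in a subspace $L$, and write $A_1=A'+A''$ with $A'\in L$ and $A''\perp L$. Adding $A''$ to a chain from $A'$ gives a chain from $A_1$. A bound $\|A'\|+M$ on the norms, or $\|A'\|^2+M^2$ on their squares, passes to the new chain with $A_1$ in place of $A'$. We may thus assume $A_1\in L$.

**THEOREM 2.** *Let $F$ be finite, and let $\lambda$ satisfy (8). For every $A_1$ there is an infinite $F$-chain which uses each $\phi$ with limiting frequency $\lambda_\phi$ and satisfies $\|A_j\|\le\|A_1\|+3nb$ for all $j$.*

**PROOF.** Discard the vectors with $\lambda_\phi=0$. Let $L$ be the span of the rest, and assume $A_1\in L$. By (8), the cone generated by $F$ is all of $L$. Every nonzero $y\in L$ is therefore a positive combination of at most $n$ linearly independent members of $F$. There are finitely many independent subsets, so the sum of the coefficients is at most $C\|y\|$, with $C$ depending only on $F$.

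Write $\lambda=\sum_k\mu_k\lambda^{(k)}$ as a convex combination of vertices of the polytope (8). The support of each vertex is affinely independent, and hence has at most $n+1$ members.

Put $R=\max(\|A_1\|,n)$. We construct the chain in rounds $q=1,2,\dots$. In round $q$ we perform the following two operations for each $k$ in turn, starting each time at a point of norm at most $R$.

(i) Follow the chain of Lemma 1(a), on the support of $\lambda^{(k)}$, for $h=\lceil q\mu_k\rceil$ steps. The norms are at most $R+n$.

(ii) If the point $B$ so reached is not zero, represent $-B$ as above and apply Lemma 1(b) with $x=0$. This takes at most $C(R+n)+n$ steps. The norms are at most $R+2n$, and the last is at most $n\le R$.

All norms are thus at most $R+2n\le\|A_1\|+3n$.

Let $c_\phi$ count the uses of $\phi$ in one operation (i). Then $\sum c_\phi=h$ and $\sum c_\phi\phi=O(1)$, where the implied constants do not depend on $q$. Affine independence gives $c=h\lambda^{(k)}+O(1)$. The counts for round $q$ are therefore $q\lambda+O(1)$. At any step of round $Q$ the total counts are $\frac12Q^2\lambda+O(Q)$, which proves the assertion about frequencies. ∎

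## 6. A logarithmic bound

Unless $F$ is very badly conditioned, the factor $n$ can be reduced nearly to $\sqrt n$.

Let $V$ be a finite list of vectors, with repetitions allowed. Write $\#V$ for its length and $\Sigma V$ for its sum. A *$V$-run* is a chain which uses each entry of $V$ at most once. It is *complete* if no unused entry is admissible at its last term. By Lemma 2, the last term $B$ of a complete $V$-run from $A$ satisfies

$$(9)\qquad\|B\|\le\|A+\Sigma V\| .$$

**LEMMA 3.** *Let $V$ be a list of vectors in $E_n$ of norm at most 1, with $\#V<2n+1+2^k$ for an integer $k\ge0$. Suppose that $\|A\|^2\le s$ and $\|A+\Sigma V\|^2\le s$. Then there is a complete $V$-run from $A$ whose terms have squared norm at most*

$$s+2n+1+k(n+2)/2 .$$

We first record the standard rounding argument that will be used.

**LEMMA 4.** *Let $v_1,\dots,v_m\in E_n$ have norm at most 1, let $z\ge0$, and let $B\in E_n$. There are integers $c_i\in\{\lfloor z_i\rfloor,\lceil z_i\rceil\}$ such that*

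$$|c|\le|z|+n,\qquad\|B+S(c)\|^2\le\|B+S(z)\|^2+n/4 .$$

**PROOF.** Consider the polytope of all $y$ with $\lfloor z_i\rfloor\le y_i\le\lceil z_i\rceil$ and $S(y)=S(z)$. Take a vertex $y$ which minimizes $\sum y_i$. Then $|y|\le|z|$, and at most $n$ coordinates of $y$ are not integers.

Round these coordinates up or down independently at random, preserving their means. Every outcome $c$ has $|c|\le|z|+n$. Each rounded coordinate has variance at most $\frac14$, so the mean of $\|B+S(c)\|^2$ is at most $\|B+S(z)\|^2+n/4$. Some outcome does not exceed the mean. ∎

**PROOF OF LEMMA 3.** An admissible correction increases the squared norm by at most 1. If $k=0$, then $\#V\le2n+1$, and any complete run will do.

Let $k\ge1$, and assume the lemma for $k-1$. Put $x=A+\Sigma V$ and $a=(n+2)/2$. We build the run in stages, each of which begins and ends at a point of squared norm at most $s+a$.

Suppose that the run has reached such a point $B$. Let $U$ be the list of unused entries, so that $B+\Sigma U=x$. If the run is not complete, choose an entry $v$ of $U$ admissible at $B$, and let $U'$ be the rest of $U$. The point

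$$B+v+\tfrac12\Sigma U'=\tfrac12(B+v)+\tfrac12x$$

has squared norm at most $s+(a+1)/2$.

Apply Lemma 4 to the point $B+v$ and the list $U'$, with all $z_i=\frac12$, and adjoin $v$ to the entries selected. This gives a sublist $W$ of $U$, containing $v$, with

$$\|B+\Sigma W\|^2\le s+\frac{a+1}2+\frac n4=s+a$$

and

$$\#W\le\frac{\#U+1}2+n<2n+1+2^{k-1}.$$

By the induction hypothesis there is a complete $W$-run from $B$ with squared norms at most $(s+a)+2n+1+(k-1)a$, which is the required bound. It has at least one step, since $v$ is admissible at $B$. By (9), its last term has squared norm at most $s+a$. We take it as the next stage.

Each stage uses at least one entry of $V$, so after finitely many stages the $V$-run is complete. ∎

**THEOREM 3.** *Let $F\subset E_n$ be bounded. Suppose that $G\subset F$ spans a subspace $L\ne\{0\}$, and that $\operatorname{conv}G$ contains the closed ball of radius $\rho>0$ about the origin in $L$. For every $A_1$ there is an infinite $F$-chain such that*

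$$\|A_j\|^2\le\|A_1\|^2+(n+2)\,b^2\log_2(16b/\rho)\qquad(j=1,2,\dots).$$

Such a set $G$ exists whenever (4) holds and $0\notin F$. One may take the support of any convex combination equal to zero.

**PROOF.** Assume $b=1$, so that $\rho\le1$, and assume $A_1\in L$. Put

$$s=\max(\|A_1\|^2,n/4),\qquad k=\lceil\log_2(2/\rho^2)\rceil .$$

From each $B\in L$ with $\|B\|^2\le s$ we construct a $G$-chain of at least one step which ends at another such point.

By the hypothesis on $G$, there is a $v\in G$ with $B\cdot v\le-\rho\|B\|$. If $\|B\|\ge1/(2\rho)$, then $\|B+v\|\le\|B\|$, and this one step suffices.

Otherwise, $-(B+v)$ is a nonnegative combination of members of $G$ with coefficient sum $\|B+v\|/\rho\le2/\rho^2$. Round the coefficients by Lemma 4 and adjoin $v$. We obtain a list $V$ with

$$\|B+\Sigma V\|^2\le n/4,\qquad \#V\le n+1+2/\rho^2<2n+1+2^k .$$

Take the complete $V$-run of Lemma 3. It has at least one step, because $v$ is admissible at $B$. By (9) it ends at a point of squared norm at most $n/4\le s$.

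Joining these chains gives an infinite chain with squared norms at most $s+2n+1+k(n+2)/2$. Since $k\le2+2\log_2(1/\rho)$, this is at most

$$\|A_1\|^2+\tfrac94n+1+(n+2)\bigl(1+\log_2(1/\rho)\bigr)\le\|A_1\|^2+(n+2)\log_2(16/\rho).\qquad∎$$

Lemma 3 also gives a rearrangement theorem of Steinitz type in which every step is a correction.

**COROLLARY.** *Any $N$ vectors in $E_n$ with sum zero and norms at most 1 can be ordered so that each has nonpositive inner product with the sum of its predecessors, and every partial sum has squared norm at most $2n+1+\frac12(n+2)\lceil\log_2N\rceil$.*

**PROOF.** Apply Lemma 3 with $A=0$ and $s=0$. By (9) the run ends at the origin, where every vector is admissible. Being complete, it has used every entry. ∎

## 7. Lower bounds

The dependence on the dimension cannot be removed.

**PROPOSITION 2.** *Let $u_1,\dots,u_n$ be the coordinate vectors of $E_n$, and let*

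$$F=\{u_1,\dots,u_n,\,-(u_1+\dots+u_n)/(2n)\}.$$

*Then $b=1$, the set $\operatorname{conv}F$ contains the ball of radius $1/(4n)$ about the origin, and every infinite $F$-chain from $0$ has a term of norm at least $\sqrt n/2$.*

**PROOF.** Let $w$ be a unit vector, and put $h=\max_{\phi\in F}w\cdot\phi$. Then $w_i\le h$ for all $i$, and $\sum w_i\ge-2nh$. It follows that $h\ge0$ and

$$1\le\sum|w_i|=2\sum w_i^+-\sum w_i\le4nh .$$

This proves the assertion about the ball.

A chain that uses the last vector fewer than $n$ times has coordinate sum tending to infinity. In any other chain, just after the $n$th use of that vector, every coordinate is half an odd integer. ∎

Thus Theorem 3 is optimal to within a factor $O(\sqrt{\log n})$ on the class of sets with $b/\rho\le4n^c$, for any fixed $c\ge1$.

The selection must also make use of the vectors themselves. Suppose that the members of $F$ are labelled. Call a deterministic rule *blind* if the label it selects depends only on which labels were admissible at the present and earlier steps. Cycling through the list is blind. So is selecting the vector that has waited longest, with ties broken by label. These are two of the three rules mentioned in [4, §6]; the third is the one treated in [3].

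**PROPOSITION 3.** *For every blind rule and every positive integer $k$, there is a labelled insoluble set of three vectors in $E_2$, with $b<2$, on which the rule leads from $(\frac12,0)$ to a point of norm at least $k/2$.*

**PROOF.** Put $\epsilon=1/(2k)$. Give $(-1,0)$ the label 3, and give $(1,0)$ and $(1,\epsilon)$ the labels 1 and 2 in either order.

During the first $4k^2$ steps, the second coordinate stays in $[0,k]$ and the first alternates between $\frac12$ and $-\frac12$. The sets of admissible labels are alternately $\{3\}$ and $\{1,2\}$, under both labellings. The rule therefore selects the same labels in both cases.

One of the labels 1 and 2 is selected at least $k^2$ times. If $(1,\epsilon)$ bears that label, the second coordinate reaches $k/2$. ∎

## 8. Concluding remarks

Theorem 1 holds for an arbitrary norm on $\mathbb R^n$, with $b$ measured in that norm. Choose a subgradient $g(B)$ of the norm at each point $B$, and call $\phi$ admissible at $B$ when $g(B)\cdot\phi\le0$. The proof used the inner product only in Lemma 2 and in finding an admissible vector. The first use is replaced by $\|B+D\|\ge\|B\|+g(B)\cdot D$, and the second by $\sum_i\lambda_i\,g(B)\cdot v_i=0$.

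In this generality the constant $n$ is optimal to within a factor 2. The argument of Proposition 2 does not use admissibility, and in the $\ell_1$ norm it gives the lower bound $n/2$ with $b=1$.

For the Euclidean norm, the best constant $M$ valid for all insoluble systems under a suitable selection lies between $b\sqrt n/2$ and $nb$. We have not determined its order. Nor do we know whether the bound in the Corollary can be made independent of $N$.

Finally, Block and Levin hoped for a selection rule, together with a test on the $A_j$, that would decide whether (1) is soluble. The rule of §4 starts from a certificate of insolubility, so it does not settle that part of their question.
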